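# Local GMM Can Match Maximum Likelihood When Covariates Act Through Fewer Indices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider estimating, at a point, a function with Lipschitz gradient that is defined by conditional moment restrictions. Suppose the $d$ covariates affect the outcome distribution only through a known number $r<d$ of unknown smooth indices. For every regular likelihood, a matched local GMM estimator that does not know the likelihood has the asymptotic variance of local maximum likelihood, and is exactly asymptotically minimax for tail probabilities. If $r=d$, optimally weighted local linear GMM is minimax instead. For a class of nonregular likelihoods and $d\ge2r$, matching improves the rate of convergence and attains the minimax exponent.

JEL Codes: C14, C13. Keywords: Local GMM, Adaptive Estimation, Efficiency Bounds, Matching, Nonregular Models.

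Let $(Y_i,Z_i)$, $i=1,\dots,n$, be a random sample, where $Y$ is a vector of outcomes and $Z$ is a continuously distributed $d$ vector. Lewbel (2007) estimates a vector $q$ of unknown functions satisfying

$$E[g(q(Z),Y)\mid Z]=0\tag{1}$$

by running Hansen's (1982) GMM inside a kernel window. The attraction is that no likelihood has to be specified. For finite dimensional parameters, and hence for discrete $Z$, the price of this is known. Optimally weighted GMM cannot be improved using the moments alone (Chamberlain 1987), and its variance generally exceeds that of maximum likelihood. Local GMM takes its weighting from the discrete case, so it inherits the same gap relative to local likelihood (Fan, Farmen, and Gijbels 1998). Similar sandwich variances arise in Carroll, Ruppert, and Welsh (1998) and Athey, Tibshirani, and Wager (2019).

This paper asks whether that price must be paid when $Z$ is continuous. Suppose the distribution of $Y$ given $Z$ depends on $Z$ through $r$ indices. The indices are unknown nonlinear functions, and the family of distributions they index is unknown too. If $r=d$ this is no restriction, and I show that the price must be paid in full. If $r<d$ and the family is regular, the price is zero. One estimator is then as accurate as any that knows the family, and its limiting distribution depends on neither the weighting matrix nor the choice of identifying moments. For nonregular families the gain can be a power of $n$.

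An example is the nonseparable model $Y=\Psi(q(Z),e)$ with $q(Z)=E[Y\mid Z]$, where $e$ is independent of $Z$ and both $\Psi$ and the distribution of $e$ are unknown. Here $r=1$, so two covariates suffice. The asymptotic variance falls by the product of the conditional variance and the Fisher information, which can be arbitrarily large. Other examples are Euler equations and instrumental variable models in which observed characteristics matter only through a few latent traits. The indices need not be elements of $q$, or be identified by (1).

The closest results I know extend adaptive estimation (Bickel 1982) to nonparametric regression. Linton and Xiao (2007) treat an unknown location family, and Jin, Su, and Xiao (2015) add a scale function. Such structure lets them learn the likelihood from residuals, even when $d=1$. Baraud, Birgé, and Sart (2017) obtain rates for additive errors with unknown, possibly nonregular densities, and Jirak, Meister, and Reiss (2014) do so for a smooth frontier. In the present model there are no identically distributed residuals and there need be no smooth frontier.

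With linear indices, ignorance of the family generally does cost efficiency (Ma and Zhu 2013). Nor does the gain here come from $q$ being a composite function, as in Juditsky, Lepski, and Tsybakov (2009), since $q$ may itself be the index. The idea of matching along level sets comes from Lewbel and Linton (2007), who match on a regression function. Here whole kernel windows are matched on an estimated score.

To see where the gain comes from, think of $Z$ as discrete with very many cells. If we were told which cells have the same outcome distribution as the cell of interest, we could pool them, and the sampling error of GMM would become negligible. We are not told, so we must find those cells by comparing data. The comparison is limited by the noise in the cell of interest, and the most accurate comparison uses the score. What remains after pooling is therefore the error of maximum likelihood. Two facts make this feasible for continuous $Z$. The score can be estimated by differencing the conditional distribution in $z$. And when $r<d$, a level set of the indices passes through arbitrarily many disjoint small windows.

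Let the point of interest be $z=0$. Write $z=(x,t)$ with $x\in\mathbb R^r$ and $t\in\mathbb R^{d-r}$, where $1\le r\le d$ and the partition is known. Efficiency claims need to be locally uniform, so the unknowns $f,\eta,\varphi,P_\tau$ below may change with $n$. Neighborhoods, bounds, and Lipschitz constants may not. A model is called *fixed* if nothing changes with $n$.

Assumption A1. Near zero, $Z$ has a Lipschitz density $f$ with $f(0)\to f_0>0$, and $Y$ given $Z=z$ has distribution $P_{\eta(z)}$. The family $P_\tau$ is indexed by $\tau$ in a neighborhood of $0\in\mathbb R^r$, and $P_{\tau_n}\to P_*$ in total variation whenever $\tau_n\to0$. The function $\eta$ has a Lipschitz gradient, $\eta(0)\to0$, and $\nabla\eta(0)\to A=(A_x,A_t)$ with $A_x$ nonsingular.

Assumption A2. The known function $g(\theta,y)$ is twice continuously differentiable in $\theta$ on a neighborhood of a compact set $\Theta$. It and these derivatives are bounded by $\bar g(y)$, where $E_\tau e^{c\bar g(Y)}$ is bounded for some $c>0$. We have $q=\varphi\circ\eta$ and $E_\tau g(\varphi(\tau),Y)=0$, where $\varphi$ has a Lipschitz gradient, $\varphi(0)\to\theta_0\in\operatorname{int}\Theta$, and $\nabla\varphi(0)\to\dot\varphi$. The only zero of $E_*g(\theta,Y)$ in $\Theta$ is $\theta_0$. The matrix $R=E_*\partial_\theta g(\theta_0,Y)$ has full column rank, and $V=\operatorname{Var}_*g(\theta_0,Y)$ is nonsingular.

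Assumption A3. For a fixed $\sigma$-finite measure $\nu$, the map $\tau\mapsto h_\tau=(dP_\tau/d\nu)^{1/2}$ is continuously differentiable into $L^2(\nu)$. Whenever $\tau_n\to0$, its derivative at $\tau_n$ converges to $sh_*/2$, where $h_*^2=dP_*/d\nu$ and $J=E_*ss^\top$ is nonsingular.

For a fixed family, A3 is the usual definition of a regular parametric model, with score $s$ and information $J$. It requires no smoothness in $y$ and no second derivative in $\tau$. Define

$$\Sigma_{GMM}=(R^\top V^{-1}R)^{-1},\qquad\Sigma_{ML}=\dot\varphi J^{-1}\dot\varphi^\top.$$

Differentiating the moment condition gives $R\dot\varphi=-E_*gs^\top$. Thus $\Sigma_{ML}$ is the variance of the projection of the GMM influence function on $s$, and $\Sigma_{ML}\le\Sigma_{GMM}$.

Let $K$ be a symmetric Lipschitz probability density supported on the unit ball, and let $b$ be a bandwidth. Put $\lambda=\log n$, $U(u)=(1,u^\top)^\top$, and $\Gamma=\int KUU^\top$. A *window* with *label* $j\in\mathbb Z^{d-r}$ is an affine map

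$$Tu=b\,(u_x+c+Gu,\ u_t+3j),\qquad |c|\le\lambda^{1/2}|j|,\quad\|G\|\le1/2,$$

where the entries of $c$ and $G$ are multiples of $1/n$. Windows with different labels map the unit ball to disjoint sets. The ordinary kernel window is $T_0u=bu$.

For $\gamma=(\theta,\theta_1)$, so that $\gamma U(u)=\theta+\theta_1u$, define

$$S_T(\gamma)=\frac1{nb^d}\sum_iK(u_i)\,U(u_i)\otimes g(\gamma U(u_i),Y_i),\qquad u_i=T^{-1}Z_i.$$

When a sum runs over a subsample, its size replaces $n$ in this normalization. Given $M$ windows $T_j$ with distinct labels, let $S=M^{-1}\sum_jS_{T_j}$. For a positive definite $\Omega$, the pooled local GMM estimator $\widehat q$ is the first component of

$$\widehat\gamma=\arg\min_{\theta\in\Theta,\ |\theta_1|\le1/\lambda}S(\gamma)^\top(I\otimes\Omega)S(\gamma).\tag{2}$$

It remains to choose the windows. Let $\mathcal I_n$ be nested partitions of the outcome space into at most $\lambda$ cells, which together generate the Borel sets. Using the first $\lfloor n/\lambda\rfloor$ observations, let $\widehat\pi_I(z)$ be the kernel regression of $1\{Y\in I\}$ on $Z$, with kernel $K$ and bandwidth $b$. With $e_k$ the $k$th unit vector, estimate the score with respect to $x$ by

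$$\widehat s_k(y)=\frac{\widehat\pi_I(be_k)-\widehat\pi_I(0)}{b\,[\widehat\pi_I(0)+\lambda^{-2}]},\qquad y\in I\in\mathcal I_n,\quad k=1,\dots,r.$$

Use the remaining observations for everything else. Let $\widehat\beta(T)$ be the coefficient matrix in the regression of $\widehat s(Y_i)^\top$ on $U(u_i)$ with weights $K(u_i)$. Set $\widehat T_0=T_0$. For $0<|j|\le\lambda$, let $\widehat T_j$ minimize $|\widehat\beta(T)-\widehat\beta(T_0)|$ over windows with label $j$. The *matched local GMM estimator* is (2) applied to the $\widehat T_j$. When $r=d$ there is only one window, and this is local linear GMM.

THEOREM 1: Let A1, A2, and A3 hold, and let $nb^{d+4}$ have a positive finite limit. Put $\bar q=\int K(u)q(bu)\,du$. If $r<d$, then for every positive definite $\Omega$ the matched local GMM estimator satisfies

$$(nb^d)^{1/2}(\widehat q-\bar q)\to^dN\Big[0,\ f_0^{-1}\Sigma_{ML}\int K^2\Big].$$

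If $r=d$ and $\Omega=V^{-1}$, the same holds with $\Sigma_{GMM}$ in place of $\Sigma_{ML}$.

The bias $\bar q-q(0)$ is just the smoothing bias of $q$. The bandwidth has the mean square optimal order, which matters because an undersmoothed estimator can be beaten simply by smoothing more. The next theorem shows that both variances in Theorem 1 are true efficiency bounds for $q(0)$.

Take a fixed model satisfying A1 to A3, a vector $a$ with $a^\top\nabla q(0)\ne0$, a number $L>0$, and $\alpha\in(0,1/2)$. Let $\mathcal M$ be the set of all model sequences that satisfy A1 to A3 with the same limits $f_0,A,\theta_0,\dot\varphi,P_*,s$ and that obey, near zero, the curvature bound

$$|a^\top[q(z)-q(0)-\nabla q(0)z]|\le L|z|^2.\tag{3}$$

Say that an estimator $\widehat\psi$ *attains the margin* $m_n$ if, along every sequence in $\mathcal M$ and for both signs,

$$\limsup_n\Pr\{\pm[\widehat\psi-a^\top q(0)]>m_n\}\le\alpha.$$

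Let $c_\alpha$ be the upper $\alpha$ quantile of the standard normal, and let $v(u)=(1-|u|^2)_+$.

THEOREM 2: Let $\sigma^2=a^\top\Sigma_{ML}a$ if $r<d$, and $\sigma^2=a^\top\Sigma_{GMM}a$ if $r=d$. Define

$$b_n=\Big(\frac{c_\alpha^2\sigma^2}{nf_0L^2\int v^2}\Big)^{1/(d+4)}.$$

With kernel $v/\int v$, bandwidth $b_n$, and $\Omega$ as in Theorem 1, $a^\top\widehat q$ attains the margin $Lb_n^2$. No estimator attains $(1-\varepsilon)Lb_n^2$ for any $\varepsilon\in(0,1)$. When $r<d$, this remains impossible even if the family $P_\tau$ and the function $\varphi$ are held fixed and known.

The curvature class and the two point calculation behind Theorem 2 follow the regression theory of Fan (1993), Donoho (1994), and Armstrong and Kolesár (2018). What is new is which variance applies.

Now drop regularity. In auction and search models the density can jump at a point that moves with the parameters, and likelihood methods then beat GMM in rate (see Chernozhukov and Hong 2004). Let $\mathcal B$ be a known countable Vapnik-Chervonenkis class of sets, such as the rectangles with rational corners. Define

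$$\rho(P,Q)=\sup_{B\in\mathcal B}\big|\sqrt{P(B)}-\sqrt{Q(B)}\big|,\qquad H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2.$$

We always have $\rho\le H$.

Assumption A4. For some $\kappa\in(0,2]$ and positive constants $c,C$, and all $\tau,\tau'$ near zero,

$$c|\tau-\tau'|^\kappa\le\rho^2(P_\tau,P_{\tau'})\le H^2(P_\tau,P_{\tau'})\le C|\tau-\tau'|^\kappa.$$

THEOREM 3: Let $r<d$, $D_0=\max\{d+2\kappa,\ r+4\}$, and $D=\max\{D_0,\ 2r+2\kappa\}$.

(a) There is an estimator, depending on neither $\kappa$ nor the family, whose error for $q(0)$ is at most $n^{-2/D+o(1)}$ with probability tending to one whenever A1, A2, and A4 hold.

(b) Take any fixed model satisfying A1, A2, and A4 with $\nabla q(0)\neq0$. There are $c>0$ and two model sequences, satisfying these assumptions with the same limits and the same $\kappa$, such that for large $n$ every estimator errs by at least $cn^{-2/D_0}$ with probability at least $1/4$ under one of them. If the family and $\varphi$ are held fixed and known, this holds with $d+2\kappa$ in place of $D_0$.

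So the minimax exponent is $2/D_0$ whenever $d\ge2r$ or $r\le4-2\kappa$. This covers every single index model with $d\ge2$. If also $d-r\ge4-2\kappa$, knowing the likelihood would not improve the exponent. When $D>D_0$ the two bounds differ, and I leave that case open.

For example, let $Y$ be uniform on $[l(q(Z)),\,2q(Z)-l(q(Z))]$, where $l$ is unknown and merely Lipschitz and the interval is nondegenerate. Then $g=y-\theta$ and $r=\kappa=1$. With three covariates, the local GMM rate $n^{-2/7}$ improves to $n^{-2/5+o(1)}$.

The estimator in Theorem 3 uses an exhaustive search and is not offered as a practical algorithm. Also, $r<d$ is a substantive restriction. The case $r=d$ of Theorem 2 shows that it cannot simply be dropped.

The proofs use the following conventions. The relation $\lesssim$ means inequality up to a factor $C\lambda^C$. An event holds *with high probability* (whp) if its failure probability can be made $O(n^{-k})$ for any $k$ by adjusting constants. All bandwidths analyzed satisfy $b\le n^{-c}$ and $nb^d\ge n^c$ for some $c>0$. All labels satisfy $|j|\le1/(\lambda b)$. Hence the number of windows is polynomial in $n$, and their images of the unit ball shrink uniformly to the origin. Terms $o(\cdot)$ are uniform over windows and bandwidths. For a function of $u$, $\|\cdot\|_\infty$ is the supremum over the unit ball.

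By the implicit function theorem there is a function $X(\tau,t)$, with uniformly Lipschitz gradient, such that $\eta(X(\tau,t),t)=\tau$ near zero. Linearize the map

$$u\mapsto\big(X(\eta(bu),b(u_t+3j)),\ b(u_t+3j)\big)$$

at $u=0$ and round its coefficients. This gives an *ideal window* $T_j^*$ with $T_0^*=T_0$, $|c_j^*|\le C|j|$, $G_j^*=o(1)$, and

$$|\eta(T_j^*u)-\eta(bu)|\le Cb^2(1+|u|^2),\qquad|u|\le\lambda^2.\tag{4}$$

For any window $T$ with label $j$, put $\Delta_T=(c-c_j^*,\,G-G_j^*)$. The points $Tu$ and $T_j^*u$ differ only in $x$, so

$$\eta(Tu)-\eta(T_j^*u)=b\,(A_x+o(1))\,\Delta_TU(u),\qquad|u|\le1.\tag{5}$$

Next let $k(u,z,y)$ vanish for $|u|>1$, and suppose that $|k|$ and its Lipschitz constant in $u$ are $\lesssim1+\bar g(y)$. Let $N_k(T)$ be $(nb^d)^{-1}\sum_ik(T^{-1}Z_i,Z_i,Y_i)$ minus its mean. Bernstein's inequality and a union bound give, whp for all windows,

$$|N_k(T)|\lesssim(nb^d)^{-1/2},\qquad|N_k(T)-N_k(T_j^*)|\lesssim|\Delta_T|(nb^d)^{-1/2}.\tag{6}$$

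The second bound uses $|T^{-1}z-T_j^{*-1}z|\le C|\Delta_T|$ on the union of the two supports. In the first bound, $k$ may depend on $T$.

Let $\gamma^*=(q(0),b\nabla q(0))$, $\zeta(T)=S_T(\gamma^*)-ES_T(\gamma^*)$, and $\Lambda=(R^\top\Omega R)^{-1}R^\top\Omega$.

LEMMA 1: Assume A1 and A2. Whp the following holds for all choices of windows with $\max_j|\Delta_{T_j}|\lesssim b$. Let $\bar\zeta=M^{-1}\sum_j\zeta(T_j)$, with first block $\bar\zeta_1$, and let $\bar e=M^{-1}\sum_j\|q\circ T_j-\gamma^*U\|_\infty$. Then

$$\widehat q=\frac1M\sum_j\int K(u)q(T_ju)\,du-f_0^{-1}\Lambda\bar\zeta_1+o(\bar e+|\bar\zeta|).$$

PROOF OF LEMMA 1: Apply (6) on a $1/n$ net of values of $\gamma$, and use the envelope $\bar g$ between net points. Total variation convergence and the exponential moment bound make the expectations converge. Uniformly in $\gamma$,

$$S(\gamma)=f_0U(0)\otimes E_*g(\theta,Y)+o(1),\qquad\frac{\partial S(\gamma)}{\partial\operatorname{vec}(\gamma)^\top}=f_0\Gamma\otimes E_*\partial_\theta g(\theta,Y)+o(1).$$

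Uniqueness of $\theta_0$ gives $\widehat\gamma-\gamma^*=o(1)$. On shrinking neighborhoods of $\gamma^*$,

$$S(\gamma)=S(\gamma^*)+(f_0\Gamma\otimes R+o(1))\operatorname{vec}(\gamma-\gamma^*).$$

By (1), $E[g(\gamma^*U(u),Y)\mid Z=Tu]=-(R+o(1))[q(Tu)-\gamma^*U(u)]$. Therefore

$$S(\gamma^*)=-\frac{f_0}M\sum_j\int KU\otimes R\,[q\circ T_j-\gamma^*U]+\bar\zeta+o(\bar e).$$

This is $o(1/\lambda)$, so the minimizer of the linearized criterion is feasible. Comparing the criterion at $\widehat\gamma$ with its value at $\gamma^*$ gives $|\widehat\gamma-\gamma^*|\le C|S(\gamma^*)|$. Comparing it with its value at the linearized minimizer then gives

$$\operatorname{vec}(\widehat\gamma-\gamma^*)=-f_0^{-1}(\Gamma^{-1}\otimes\Lambda)S(\gamma^*)+o(|S(\gamma^*)|).$$

Take the first block, using $\Lambda R=I$ and $\int uK=0$. ∎

LEMMA 2: Under the conditions of Theorem 1, whp $\sup|\widehat s|\le C\lambda^2$ and, uniformly over $|\tau-\eta(0)|\le\lambda^2b$,

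$$\partial_\tau E_\tau\widehat s=A_x^\top J+o(1),\qquad\operatorname{Var}_\tau\widehat s=J_x+o(1),\qquad J_x=A_x^\top JA_x.$$

PROOF OF LEMMA 2: Write $h=h_{\eta(0)}$ and $\pi_I(z)=P_{\eta(z)}(I)$. Both $f$ and $\pi_I$ are Lipschitz, uniformly in $I$. By Bernstein's inequality, at the points used, whp

$$\Big|\widehat\pi_I(z)-\int K(u)\pi_I(z+bu)\,du\Big|\lesssim b^2.$$

Also $\partial_k\pi_I(z)=2\int_Ih_{\eta(z)}\,\partial_kh_{\eta(z)}\,d\nu$, and for $|z|\le2b$ replacing the first factor by $h$ costs $O(b)$. This gives the bound on $\widehat s$. It also gives $\|\widehat sh-Q_n\chi_n\|_{L^2(\nu)}\lesssim b$, where the $k$th element of $\chi_n$ is an average of $2\partial_kh_{\eta(z)}$ over $|z|\le2b$, and

$$Q_n\chi=\sum_{I\in\mathcal I_n}1_Ih\,\frac{\int_Ih\chi\,d\nu}{\int_Ih^2d\nu+\lambda^{-2}}.$$

By A3, $\chi_n\to A_x^\top sh_*$. Each $Q_n$ is a contraction on $L^2(\nu)$. If $\phi$ is constant on the cells of one fixed partition in the sequence, then $\phi h\to\phi h_*$, and for large $n$

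$$\|Q_n(\phi h)-\phi h\|^2_{L^2(\nu)}\le\sup\phi^2\cdot|\mathcal I_n|\lambda^{-2}\to0.$$

Such $\phi$ are dense in $L^2(P_*)$, so $Q_n\chi_n\to A_x^\top sh_*$.

In the stated range, $\|h_\tau-h\|_{L^2(\nu)}\lesssim b$, so $\widehat sh_\tau\to A_x^\top sh_*$ uniformly. The conclusions follow from $\partial_\tau E_\tau\widehat s=2\int\widehat sh_\tau(\partial_\tau h_\tau)^\top d\nu$ and $E_*s=0$. ∎

PROOF OF THEOREM 1: Note that $(nb^d)^{-1/2}$ is of exact order $b^2$. If $r=d$, Lemma 1 with $M=1$ and the central limit theorem give the result, since $\Lambda V\Lambda^\top=\Sigma_{GMM}$ when $\Omega=V^{-1}$.

Let $r<d$. Condition on a first subsample for which Lemma 2 holds, and work on the events (6). Define $m(z)=E[\widehat s(Y)\mid Z=z]$, $\Pi[\phi]=\Gamma^{-1}\int KU\phi^\top$, and

$$\widehat\Gamma(T)=\frac1{nb^d}\sum_iK(u_i)U(u_i)U(u_i)^\top,\qquad\xi(T)=\frac1{nb^d}\sum_iK(u_i)U(u_i)[\widehat s(Y_i)-m(Z_i)]^\top.$$

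The matrices $\widehat\Gamma(T)$ have uniformly bounded inverses, and $\widehat\Gamma(T)=f_0\Gamma+o(1)$ when $\Delta_T=o(1)$.

By Lemma 2, $\nabla m$ is constant up to $o(1)$ on all the windows used. So the residual $e_T$ from the $L^2(K)$ projection of $m\circ T$ on $U$ has $\|e_T\|_\infty=o(b)$. Consider $(nb^d)^{-1}\sum_i(KUe_T^\top)(u_i)$. Its mean is $o(b^2)$, because $\int KUe_T^\top=0$ and $f\circ T$ varies by $O(b)$. Its fluctuation is $\lesssim b^3$ by (6). Hence

$$\widehat\beta(T)=\Pi[m\circ T]+\widehat\Gamma(T)^{-1}\xi(T)+o(b^2).$$

Put $d_T(u)=\eta(Tu)-\eta(bu)$. Lemma 2 gives $m(Tu)-m(bu)=(A_x^\top J+o(1))d_T(u)$. By (4) and (5), $\|d_T\|_\infty\le C(b^2+b|\Delta_T|)$ and

$$\Pi[A_x^\top Jd_T]=\Pi[A_x^\top Jd_{T_j^*}]+b(J_x\Delta_T)^\top+o(b|\Delta_T|),\tag{7}$$

where the first term on the right is $O(b^2)$. Since $|\xi(T)|\lesssim b^2$ and $J_x$ is nonsingular, comparing the matching criterion at $\widehat T_j$ and at $T_j^*$ shows that $|\Delta_{\widehat T_j}|\lesssim b$.

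Let $\xi_j=(f_0\Gamma)^{-1}\xi(T_j^*)$ and $\omega_j=b^2+|\xi_0|+|\xi_j|$. For $|\Delta_T|\le b^{1/2}$, the second bound in (6) gives $\xi(T)=\xi(T_j^*)+o(b^2)$, so

$$\widehat\beta(T)-\widehat\beta(T_0)=\Pi[A_x^\top Jd_T]+\xi_j-\xi_0+o(\omega_j+b|\Delta_T|).\tag{8}$$

By (7), the leading part of (8) is an invertible affine function of $b\Delta_T$. Its zero has $b|\Delta_T|\le C\omega_j\lesssim b^2$. After rounding, that zero is a feasible window at which the criterion is $o(\omega_j)$. The criterion is therefore $o(\omega_j)$ at $\widehat T_j$ as well. Using (7) and (8) again,

$$\|d_{\widehat T_j}\|_\infty\le C\omega_j,\qquad\Pi[A_x^\top Jd_{\widehat T_j}]=\xi_0-\xi_j+o(\omega_j).\tag{9}$$

This holds trivially for $j=0$.

The $\xi_j$ have mean zero and variances $O(b^4)$. They are uncorrelated, because the ideal windows are disjoint. Since $M\to\infty$, the average of the $\xi_j$ is $o_p(b^2)$, while the average of the $\omega_j$ is $O_p(b^2)$. Disjointness also shows that the average of the $\zeta(T_j^*)$ has variance $O(b^4/M)$, and (6) gives $\zeta(\widehat T_j)=\zeta(T_j^*)+o(b^2)$. Thus $\bar\zeta=o_p(b^2)$ and $\bar e=O_p(b^2)$ in Lemma 1.

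Finally, $q(\widehat T_ju)-q(bu)=(\dot\varphi+o(1))d_{\widehat T_j}(u)$. Lemma 1 and the first row of (9) yield

$$\widehat q-\bar q=\dot\varphi(A_x^\top J)^{-1}\frac1{f_0nb^d}\sum_iK(Z_i/b)[\widehat s(Y_i)-m(Z_i)]+o_p(b^2).$$

Lindeberg's condition holds because $|\widehat s|\le C\lambda^2$. By Lemma 2, the limiting variance is $f_0^{-1}\int K^2$ times $\dot\varphi(A_x^\top J)^{-1}J_x(JA_x)^{-1}\dot\varphi^\top=\Sigma_{ML}$. ∎

The lower bounds need a way to move $q$ by changing the family instead of the indices.

LEMMA 3: Take a fixed model satisfying A1 and A2. Let $\delta(\tau)$ vanish for $|\tau|>Cb$, with $|\delta|\le Cb^2$, $|\nabla\delta|\le Cb$, and $\nabla\delta$ uniformly Lipschitz. Let $\widetilde g(y)$ be $g(\theta_0,y)$ truncated at a fixed level, high enough that $\widetilde V=\operatorname{Cov}_*(g(\theta_0,Y),\widetilde g)$ is nonsingular. There is a family $dP'_\tau=(1+\ell_\tau)dP_\tau$ with

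$$\ell_\tau(y)=-[\widetilde g(y)-E_*\widetilde g]^\top\widetilde V^{-1}R\,\delta(\tau)+o(|\delta(\tau)|)$$

uniformly in $y$ and $\tau$, which satisfies A1 and A2 with $\varphi+\delta$ in place of $\varphi$. It satisfies A3 or A4 if the original family does, and all limits are unchanged.

PROOF OF LEMMA 3: Set $\ell_\tau=-(\widetilde g-E_\tau\widetilde g)^\top W_\tau\delta(\tau)$, where

$$W_\tau=\operatorname{Cov}_\tau\big(g(\varphi(\tau)+\delta(\tau),Y),\widetilde g\big)^{-1}\int_0^1E_\tau\partial_\theta g(\varphi(\tau)+w\delta(\tau),Y)\,dw.$$

Then $E_\tau\ell_\tau=0$, $|\ell_\tau|\le Cb^2$, and $E_\tau[(1+\ell_\tau)g(\varphi+\delta,Y)]=0$. On the support of $\delta$, $W_\tau\to\widetilde V^{-1}R$. This proves the expansion, A1, and A2.

Under A3, $W_\tau$ and $E_\tau\widetilde g$ are continuously differentiable with bounded derivatives, by the moment bound in A2. So $|\partial_\tau\ell_\tau|\le Cb$, and A3 is preserved.

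Under A4, the Cauchy-Schwarz inequality shows that $W_\tau$ and $E_\tau\widetilde g$ are Hölder continuous with exponent $\kappa/2$. Hence $\sup_y|\ell_\tau-\ell_{\tau'}|\le Cb|\tau-\tau'|^{\kappa/2}$, which preserves the bound on $H$. For any set $B$, the map

$$h\mapsto\|1_B(1+\ell_\tau)^{1/2}h\|_2-\|1_Bh\|_2$$

is Lipschitz on $L^2$ with constant $C\sup|\ell_\tau|$, as its gradient shows. So tilting changes $\rho(P_\tau,P_{\tau'})$ by at most $Cb|\tau-\tau'|^{\kappa/2}$, which preserves the bound on $\rho$. ∎

PROOF OF THEOREM 2: Let $k_0=\int v^2/\int v$. By (3), $|a^\top(\bar q-q(0))|\le Lb_n^2\int|u|^2K=Lb_n^2(1-k_0)$. By Theorem 1 and the definition of $b_n$, $c_\alpha$ times the asymptotic standard deviation of $a^\top\widehat q$ equals $Lb_n^2k_0$. So the margin $Lb_n^2$ is attained.

For the converse, let $b^2=(1-\varepsilon/2)b_n^2$. Choose a smooth compactly supported $\widetilde v$ with $|\widetilde v(u)-1|\le|u|^2$ and $\int\widetilde v^2$ as close as desired to $\int v^2$. I construct two sequences in $\mathcal M$ with

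$$a^\top q_\pm(z)=a^\top\theta_0+a^\top\dot\varphi Az\pm Lb^2\widetilde v(z/b).\tag{10}$$

These functions satisfy (3).

Put $w=J^{-1}\dot\varphi^\top a/(a^\top\Sigma_{ML}a)$, so that $a^\top\dot\varphi w=1$. The implicit function theorem gives a scalar function $\chi(z,e)$ with Lipschitz gradient such that

$$a^\top\varphi(Az+\chi(z,e)w)=a^\top\theta_0+a^\top\dot\varphi Az+e$$

near zero. At the origin, $\chi=0$, $\partial_z\chi=0$, and $\partial_e\chi=1$.

If $r<d$, keep the family and take $\eta_\pm(z)=Az+\chi(z,\pm Lb^2\widetilde v(z/b))w$. By A3, the two conditional root densities satisfy

$$h_+(\cdot\mid z)-h_-(\cdot\mid z)=Lb^2\widetilde v(z/b)\,[\phi h_*+o(1)]\quad\text{in }L^2(\nu),\tag{11}$$

uniformly in $z$. Here $\phi=w^\top s$, so $E_*\phi^2=1/\sigma^2$.

If $r=d$, use the locally invertible index $\eta_0(z)=Az+\chi(z,0)w$ in both models. Apply Lemma 3 with

$$\delta(\tau)=\pm Lb^2\widetilde v(\eta_0^{-1}(\tau)/b)\,\Sigma_{GMM}a/\sigma^2.$$

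Then (10) holds, and (11) holds with $\phi=-(\widetilde g-E_*\widetilde g)^\top\widetilde V^{-1}R\Sigma_{GMM}a/\sigma^2$. Raising the truncation level makes $E_*\phi^2$ arbitrarily close to $1/\sigma^2$.

In both cases, $n$ times the squared Hellinger distance between the two laws of $(Y,Z)$ converges to

$$c_1^2=nb^{d+4}f_0L^2E_*\phi^2\int\widetilde v^2,$$

a number that does not depend on $n$. The choices above can be made so that $c_1<c_\alpha$.

Fix $\epsilon>0$. The set where $|h_+^2-h_-^2|\ge\epsilon h_-^2$ contributes $o(1/n)$ to the squared distance. This follows from (11), since uniformly over $z$ in the support of $\widetilde v(z/b)$ that set has $P_*$ probability $o(1)$. These two conditions imply that the log likelihood ratio is asymptotically $N(-2c_1^2,4c_1^2)$ (Oosterhoff and van Zwet 1979). By the Neyman-Pearson lemma, the two error probabilities of any test then have a sum whose lower limit is at least $2\Pr\{N(0,1)>c_1\}>2\alpha$.

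But $Lb^2>(1-\varepsilon)Lb_n^2$. If $\widehat\psi$ attained the latter margin, the test $\widehat\psi>a^\top\theta_0$ would have both error probabilities at most $\alpha+o(1)$. This is a contradiction. ∎

In the nonregular case, robust tests replace the score. For conditional distributions $F,F'$ and a set $E$ near the origin, write $\mathsf d_E^2(F,F')=\int_E\rho^2(F(z),F'(z))\,dz$. Let $F^0(z)=P_{\eta(z)}$. The next lemma adapts the selection by testing of Birgé (2006) and Baraud (2011) to $\rho$.

LEMMA 4: Under A1, given $N$ nonrandom candidates $F$, the data can select one of them, $\widehat F$, such that whp

$$\mathsf d_E^2(\widehat F,F^0)\le C\Big[\min_F\mathsf d_E^2(F,F^0)+\frac{\log(Nn)}n\Big].$$

PROOF OF LEMMA 4: For each unordered pair $F,F'$, choose $B_z\in\mathcal B$ measurably so that $p_1=\sqrt{F(z)(B_z)}$ and $p_2=\sqrt{F'(z)(B_z)}$ differ by at least $\rho(F(z),F'(z))/2$. Put $\Delta=p_2-p_1$ and $\bar p=(p_1+p_2)/2$. Evaluating these at $Z$, with $0/0=0$, define

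$$\Upsilon=1\{Z\in E\}\,(\Delta/\bar p)\,(1\{Y\in B_Z\}-\bar p^2).$$

Say that $F$ beats $F'$ if $\sum_i\Upsilon_i<0$.

Write $\sqrt{F^0(z)(B_z)}=p_1+e$, so that $|e|\le\rho(F(z),F^0(z))$. On $E$ we have $|\Upsilon|\le2$, $E[\Upsilon^2\mid Z]\le9\Delta^2+8e^2$, and

$$E[\Upsilon\mid Z]=\Delta(e-\Delta/2)\big(1+(p_1+e)/\bar p\big)\le-\Delta^2/4+46e^2.$$

To check the last inequality, note that the middle expression is at most $-\Delta^2/4$ when $|e|\le|\Delta|/4$. Otherwise it is at most $3|e|(3|\Delta|+2|e|)\le42e^2$, and $\Delta^2/4\le4e^2$.

Let $F^*$ be the best candidate, and let $\epsilon^2$ be a large multiple of the bracket in the lemma. The density $f$ is bounded above and below. So by Bernstein's inequality, whp $F^*$ beats every candidate farther than $\epsilon$ from it. Select the candidate whose largest distance to a candidate it does not beat is smallest. That distance is at most $\epsilon$ for $F^*$, and exceeds $\epsilon$ for any candidate farther than $\epsilon$ from $F^*$. Thus $\mathsf d_E(\widehat F,F^*)\le\epsilon$. ∎

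PROOF OF THEOREM 3: For part (a), first fix $b$ with $n^{-1/D}\le b\le2n^{-1/(2d+4)}$. Use all labels $|j|\le1/(\lambda b)$, so that $b^{r-d}\lesssim M$. Split the sample into five equal parts. Each step below is conditional on the preceding ones, and its conclusions hold whp.

I use the relative Vapnik-Chervonenkis inequality (Boucheron, Bousquet, and Lugosi 2005, Theorem 5.1). It implies that the empirical distribution $\widehat P$ of $k\le n$ independent draws from $P$ satisfies $\rho^2(\widehat P,P)\le C\lambda/k$ whp. Note also that a mixture of distributions lying within $\rho$ distance $\epsilon$ of $Q$ is itself within $\epsilon$ of $Q$.

*Step 1: locate the level set roughly.* For each window with $G=0$, form the empirical distribution of $Y$ among observations in the first part with $|T^{-1}Z|\le1$. Its squared $\rho$ distance from $P_{\eta(T0)}$ is at most $Cb^\kappa+C\lambda/(nb^d)\le Cb^\kappa$. For each $j$, choose the shift $c_j$ that brings this distribution closest to that of $T_0$. By A4, (4), and (5), $|c_j-c_j^*|\le C$. Define

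$$E_j=\{(x,t):|x-bc_j|\le\lambda^2b,\ |t-3bj|\le b\},$$

and define $E_j'$ in the same way with $\lambda$ in place of $\lambda^2$. Let $E$ be the union of the disjoint sets $E_j$. On $E$ we have $|\eta(z)-\eta(0)|\lesssim b$.

*Step 2: estimate the conditional distribution on average over $E$.* Consider all maps from $E$ to $\mathbb R^r$ that are affine on each $E_j$, with coefficients in $n^{-1}\mathbb Z\cap[-n,n]$. Their number $N$ satisfies $\log N\lesssim M$. Each map partitions $E$ into bins, the preimages of a grid of cubes of side $b^2$. Its candidate $F(z)$ is the empirical distribution of $Y$ among observations in the second part that share a bin with $z$. Use an arbitrary distribution for empty bins.

One of these maps is within $\lesssim b^2$ of $\eta$ on $E$, and it has $\lesssim b^{-r}$ bins. Throughout each bin, the distribution of $Y$ given the bin has squared $\rho$ distance $\lesssim b^{2\kappa}$ from $F^0(z)$. The sampling error in each bin adds $\lesssim1/n$ to $\mathsf d_E^2$. This is trivial for a bin of probability below $C\lambda/n$. Any other bin contains at least half its expected count, so the Vapnik-Chervonenkis inequality applies.

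Lemma 4, applied to the third part, therefore gives an $\widehat F$ with

$$\mathsf d_E^2(\widehat F,F^0)\lesssim Mb^{d+2\kappa}+b^{-r}/n+M/n\lesssim Mb^{d+2\kappa}.$$

The last inequality uses $nb^{2r+2\kappa}\ge1$ and $nb^{d+2\kappa}\ge1$. Consequently some unknown label $j_0$ has $\mathsf d^2_{E_{j_0}}(\widehat F,F^0)\lesssim b^{d+2\kappa}$.

*Step 3: transfer this accuracy to every label.* Extend $\widehat F$ arbitrarily outside $E$. For each $j$, use the fourth part to apply Lemma 4 on $E_j'$ to the candidates $z\mapsto\widehat F(T'T^{-1}z)$, where $T$ and $T'$ range over all windows. There are polynomially many candidates.

The map $T_{j_0}^*T_j^{*-1}$ sends $E_j'$ into $E_{j_0}$ and has Jacobian $1+o(1)$. By (4), it changes $\eta$ by $\lesssim b^2$. So one candidate has squared error $\lesssim b^{d+2\kappa}$, and the selected $\widehat F_j$ satisfy

$$\mathsf d^2_{E_j'}(\widehat F_j,F^0)\lesssim b^{d+2\kappa}\quad\text{for all }j.$$

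*Step 4: match and pool.* Among windows with label $j$ that map the unit ball into $E_j'$, let $\widehat T_j$ minimize

$$\int_{|u|\le1}\rho^2\big(\widehat F_j(Tu),\widehat F_0(bu)\big)\,du.$$

The window $T_j^*$ is eligible and has criterion $\lesssim b^{2\kappa}$. The triangle inequality, Step 3, and A4 then give

$$\int_{|u|\le1}|\eta(\widehat T_ju)-\eta(bu)|^\kappa du\lesssim b^{2\kappa}.$$

By compactness and homogeneity, $\int_{|u|\le1}|\Delta U(u)|^\kappa du\ge c|\Delta|^\kappa$ for all matrices $\Delta$. So (4) and (5) give $|\Delta_{\widehat T_j}|\lesssim b$.

Let $\widehat q_b$ be the estimator (2) computed from the fifth part with these windows. The windows are disjoint and independent of that part, so Bernstein's inequality gives

$$|\bar\zeta|\lesssim(nMb^d)^{-1/2}\lesssim(nb^r)^{-1/2}\le b^2,$$

using $nb^{r+4}\ge1$. Lemma 1 now gives $|\widehat q_b-q(0)|\lesssim b^2$.

*Step 5: choose the bandwidth.* This is Lepski's (1990) method. Compute $\widehat q_b$ for all dyadic $b$ between $1/n$ and $2n^{-1/(2d+4)}$, defining it arbitrarily if a step cannot be carried out. Let $\widehat b$ be the smallest $b$ such that

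$$|\widehat q_b-\widehat q_{b'}|\le e^{\sqrt\lambda}\,b'^2$$

for all larger $b'$ in this range. Let $b_*$ be the smallest dyadic number that is at least $n^{-1/D}$. Since $e^{\sqrt\lambda}$ eventually exceeds every power of $\lambda$, Step 4 shows that $\widehat b\le b_*$. Hence $|\widehat q_{\widehat b}-q(0)|\le2e^{\sqrt\lambda}b_*^2=n^{-2/D+o(1)}$.

For part (b), let $\widetilde v$ be a smooth function supported on the unit ball, with $\widetilde v(0)=1$. First keep the family, and take $\eta_\pm=\eta\pm b^2\widetilde v(z/b)w$, where $\dot\varphi w\neq0$. By A4, the squared Hellinger distance between the two laws of $(Y,Z)$ is at most $Cb^{d+2\kappa}$.

Next keep $\eta$, and apply Lemma 3 with $\delta(\tau)=\pm b^2\widetilde v(\tau/b)w'$ for some $w'\ne0$, where $\widetilde v$ is now defined on $\mathbb R^r$. Change the model only on a small fixed neighborhood of $z=0$. The part of that neighborhood where $|\eta(Z)|\le b$ has probability $O(b^r)$. So the squared Hellinger distance is at most $Cb^{r+4}$.

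In both constructions $|q_+(0)-q_-(0)|\ge cb^2$. Take $b$ to be a small multiple of $n^{-1/(d+2\kappa)}$ in the first, and of $n^{-1/(r+4)}$ in the second. The two sample distributions are then within $1/2$ in total variation. Under one of them, any estimator errs by at least $cb^2/2$ with probability at least $1/4$. The first construction gives the claim for a known family, and the larger of the two bounds gives the claim with $D_0$. ∎
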